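\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathtt{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\DSE}{D_{\rm SE}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{A Sharp Factor-of-Two Limit on Beating the GEC-SR State Evolution for Gaussian Signals and Monotone Nonlinear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound how much a better sensing matrix and a better decoder can gain over the state evolution (SE) of generalized expectation consistent signal recovery (GEC-SR). The measurements are non-adaptive, and each passes through Gaussian noise and a monotone converter, such as a quantizer. For an i.i.d.\ Gaussian signal, we prove that any mean square error attained at measurement ratio $\alpha\ge1$, by any matrix and decoder, is attained by the flat-spectrum SE with the same gains and converters at ratio $\alpha+\sqrt{\alpha(\alpha-1)}<2\alpha$. Stacked Fourier matrices with saturating converters show that this ratio cannot be lowered at any integer $\alpha\ge2$. For Bernoulli-Gaussian signals of density at least $1/3$, the ratio $2\alpha$ suffices when the error is small enough and the SE uses the same distribution of input powers and converters. We do not determine the best constant for sparse signals.
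\end{abstract}

\section{Introduction}
Many receivers see a signal only after a linear transform and a coarse or saturating converter. Approximate message passing \cite{AMP} and its generalization \cite{GAMP} recover such signals when the transform has i.i.d.\ entries. Turbo-SR \cite{Turbo} and GTurbo-SR \cite{GTurbo} treat partial discrete Fourier transform (DFT) matrices. Building on the expectation consistent algorithm of \cite{GEC}, He, Wen, and Jin \cite{HWJ} proposed GEC-SR, which admits general singular values. Its state evolution (SE) agrees with the replica prediction, which indicates that GEC-SR is optimal for the random matrices it is given. This agreement does not tell us how much could be gained by designing the matrix.

Earlier answers are of three kinds. Ma, Xu, and Maleki \cite{MXM} compared spectra for matrices with Haar singular vectors, and found that flatter spectra are better for sign and clipped measurements. Shevchenko et al.\ \cite{Shev} optimized over all matrices for Gaussian data, but with a linear decoder. Cell counting \cite{GVT,JLBB}, \cite[Thm.~1]{CY} covers all matrices and decoders. It gives the order of the error under noiseless quantization, but it ignores noise and saturation and does not relate the error to the SE.

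This paper compares the SE with all non-adaptive matrices and all decoders, for Gaussian noise followed by monotone converters. Suppose that some system attains a mean square error (MSE) $D$ on an i.i.d.\ Gaussian signal at measurement ratio $\alpha\ge 1$. We prove that the flat-spectrum SE with the same gains and converters attains $D$ at the ratio
\begin{equation}\label{eq:star}
 \beta^{*}(\alpha)=\alpha+\sqrt{\alpha(\alpha-1)}<2\alpha
\end{equation}
(Proposition~\ref{p:main}). For every integer $\alpha\ge2$, we construct a system that shows that $\beta^*(\alpha)$ cannot be lowered, whatever spectrum the SE uses (Proposition~\ref{p:clip}). Thus, no redesign saves half of the measurements, and some redesigns come arbitrarily close. We also give versions for Bernoulli-Gaussian signals, which we do not claim to be sharp. All statements about GEC-SR concern the SE recursion of \cite{HWJ}. Whether such recursions track the algorithm is a separate question; see \cite{ZJVM} and the references therein.

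\emph{Notations}---$\mathbf A^H$ is the conjugate transpose of $\mathbf A$, and $\odot$ is the componentwise product. A \emph{standard} real or complex Gaussian vector has i.i.d.\ zero-mean, unit-variance entries, which are proper in the complex case. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $\beta_+=\max\{\beta,1\}$, and
\[
 V(\bxi\,|\,\mathbf y)=\E\|\E\{\bxi\,|\,\mathbf y\}\|^2
\]
for the variance of a zero-mean vector $\bxi$ that $\mathbf y$ explains.

\section{Problem Description}
\subsection{Observation Model}
As in \cite{HWJ}, the signal $\mathbf x\in\mathbb C^N$ is Bernoulli-Gaussian with density $\rho\in(0,1]$ and unit power:
\begin{equation}\label{eq:prior}
 \mathbf x=\rho^{-1/2}\,\mathbf s\odot\bxi .
\end{equation}
Here $\bxi$ is standard complex Gaussian, and $\mathbf s$ is independent of $\bxi$ with i.i.d.\ Bernoulli$(\rho)$ entries. The case $\rho=1$ is the Gaussian signal. For an arbitrary fixed $\mathbf A\in\mathbb C^{M\times N}$, we observe
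\begin{equation}
 \tilde y_m=Q_m(z_m+\sigma w_m),\qquad \mathbf z=\mathbf A\mathbf x,
\end{equation}
where $\sigma>0$ and $\mathbf w$ is standard complex Gaussian and independent of $\mathbf x$. Each \emph{converter} $Q_m$ is a nondecreasing real function, applied separately to the real and imaginary parts. We call $(\mathbf A,Q_1,\dots,Q_M)$ a \emph{design}. Its ratio is $\alpha=M/N$, and its minimum MSE (MMSE) is
\begin{equation}
 D=\frac1N\E\|\mathbf x-\E\{\mathbf x\,|\,\tilde{\mathbf y}\}\|^2 .
\end{equation}
No decoder has an MSE below $D$. We assume that some nonzero row has a nonconstant converter, so that $D<1$, and we put $d=D/(1-D)$.

\subsection{Quantized Measurements}
The $B$-bit quantizers of \cite{HWJ} are converters. So are nonuniform quantizers, quantizers with offsets, and clippers. A \emph{front end} is a pair $(r,Q)$ of a gain $r\ge0$ and a converter. For $0<v\le1$, let $\zeta_0,\zeta_1,w$ be independent standard complex Gaussians, and set
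\begin{gather}
 \zeta=\sqrt{1-v}\,\zeta_0+\sqrt v\,\zeta_1,\qquad y=Q(r\zeta+\sigma w),\nonumber\\
 g(v;r,Q)=V(\zeta_1\,|\,y,\zeta_0).\label{eq:g}
\end{gather}
Thus, $g$ is the fraction of a residual variance $v$ that one measurement removes. The real and imaginary parts are independent, so we may also evaluate \eqref{eq:g} with real standard variables and $y=Q((r\zeta+\sigma w)/\sqrt2)$. Comparison with the unconverted measurement gives
\begin{equation}\label{eq:glin}
 g(v;r,Q)\le \frac{r^2v}{r^2v+\sigma^2}.
\end{equation}

A \emph{channel} is a finite mixture of front ends, in which the receiver knows the front end of each measurement. Its function $g(v)$ is the mixture average of \eqref{eq:g}. We always assume that $g>0$. The \emph{matched channel} of a design is the law of $(r_m(\mathbf s),Q_m)$, where $m$ is uniform and
\begin{equation}
 r_m(\mathbf s)^2=\rho^{-1}\sum\nolimits_n s_n|A_{mn}|^2
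\end{equation}
is the power of $z_m$ given the support. If $\rho=1$, the rows have equal norms, and the converters are identical, this is the single front end used in \cite{HWJ}. If $\rho<1$ and $|A_{mn}|^2=r^2/N$, then $r_m(\mathbf s)\to r$ as $N\to\infty$.

\section{Lower Bound for General Sensing Matrices}
In this section, we bound the MMSE of every design by the same scalar function $g$ that drives the SE.

\begin{Proposition}\label{p:lb}
For every design, its matched channel satisfies
\begin{equation}\label{eq:lb}
 \frac{\alpha}{\rho}\,g(v)\ \ge\ \frac{v}{v+d},\qquad 0<v\le1 .
\end{equation}
\end{Proposition}

The proof gives the decoder the support and a Gaussian side observation, and then shows that the measurements cannot explain more variance jointly than separately.

\subsection{Subadditivity of the Explained Variance}
\begin{Proposition}\label{p:sub}
Let $\bxi$ and $\mathbf w$ be independent standard real Gaussian vectors, let $\sigma\ge0$, and let $y_i=Q_i(\mathbf b_i^T\bxi+\sigma w_i)$ for finitely many vectors $\mathbf b_i$ and nondecreasing functions $Q_i$. Then
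\begin{equation}\label{eq:sub}
 V(\bxi\,|\,\mathbf y)\le\sum\nolimits_i V(\bxi\,|\,y_i).
\end{equation}
\end{Proposition}

Some assumption such as monotonicity is needed: $\mathrm{sign}(\xi)$ and $|\xi|$ explain $2/\pi$ and $0$ separately, but $1$ jointly. We first prove a one-dimensional lemma.

\begin{Lemma}\label{l:end}
Let $\nu$ be a Gaussian law conditioned on an interval $(l,u)$ with $l$ finite, and let $c$ be its mean. Let $W_k$ be finitely many positive log-concave functions on $\mathbb R$ with $\sum_kW_k=1$, and put $c_k=\int tW_k\,d\nu/\int W_k\,d\nu$. Then $\sum_kW_k(l)c_k\le c$.
\end{Lemma}
\begin{IEEEproof}
By translation, take $l=0$. The function $Z(\theta)=\int e^{\theta t}d\nu$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Let $\mu_1,\mu_2,\mu_3$ be the first three derivatives of $\log Z$. They are the mean, variance, and third central moment of a log-concave law on $(0,\infty)$. Every real log-concave law satisfies $\mu_3\le2\mu_2^{3/2}$ \cite[Lemma~2]{BE}. Define $H$ by $H(Z(\theta))=\mu_1(\theta)$. Then $H'(Z)=\mu_2/(Z\mu_1)$, and
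\[
 \frac{d}{d\theta}\log H'(Z(\theta))=\frac{\mu_3}{\mu_2}-\mu_1-\frac{\mu_2}{\mu_1}\le2\sqrt{\mu_2}-2\sqrt{\mu_2}=0 .
\]
Hence $H$ is concave.

Let $R_k=W_k/W_k(0)$ and $Z_k=\int R_k\,d\nu$, and choose $\theta_k$ with $Z(\theta_k)=Z_k$. The function $\log R_k(t)-\theta_kt$ is concave and vanishes at $0$, and $R_k-e^{\theta_kt}$ has $\nu$-integral zero. So there is a finite $t_k$ such that, on $(0,u)$, this difference is nonnegative below $t_k$ and nonpositive above it. Therefore $\int(t-t_k)(R_k-e^{\theta_kt})\,d\nu\le0$, that is, $c_k\le H(Z_k)$. The weights $W_k(0)$ sum to one, and $\sum_kW_k(0)Z_k=1$. Jensen's inequality gives $\sum_kW_k(0)c_k\le H(1)=c$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{p:sub}]
\emph{Step 1.} Suppose that $\sigma=0$, the $Q_i$ take finitely many values, and the $\mathbf b_i$ are linearly independent. Let $\mathbf B$ have rows $\mathbf b_i^T$. Then $\mathbf T=\mathbf B\bxi$ has a positive density $p$, and
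\[
 \E\{\bxi\,|\,\mathbf T=\mathbf t\}\,p(\mathbf t)=-\mathbf B^T\nabla p(\mathbf t).
\]
Up to null sets, each value of $\mathbf y$ corresponds to a box $C$ for $\mathbf T$. Let $\phi_i$ be the density of $T_i$, let $\mathbf y_{-i}$ be $\mathbf y$ without $y_i$, and put
\[
 W_{i,k}(t)=\Pr\{\mathbf y_{-i}=k\,|\,T_i=t\}.
\]
These functions are positive, sum to one over $k$, and are log-concave, since marginals of log-concave functions are log-concave \cite{Prek}. Integrating $\nabla p$ over $C$ gives the classical formula for truncated normal means \cite{Tallis}:
\begin{equation}\label{eq:tallis}
 \E\{\bxi\,1_C\}=\sum_i\mathbf b_i\big[\phi_i(l)W_{i,k}(l)-\phi_i(u)W_{i,k}(u)\big].
\end{equation}
In the $i$th term, $(l,u)$ is the $i$th side of $C$ and $k$ is the value of $\mathbf y_{-i}$ on $C$. Infinite endpoints contribute zero. Take the inner product of \eqref{eq:tallis} with $\E\{\bxi\,|\,C\}$ and sum over $C$:
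\[
 V(\bxi|\mathbf y)=\sum_i\sum_{(l,u)}\sum_k\big[\phi_i(l)W_{i,k}(l)-\phi_i(u)W_{i,k}(u)\big]c_k,
\]
where $c_k=\E\{T_i\,|\,T_i\in(l,u),\,\mathbf y_{-i}=k\}$. Let $c=\E\{T_i\,|\,T_i\in(l,u)\}$. Lemma~\ref{l:end} and its mirror image give, at finite endpoints,
\[
 \sum\nolimits_kW_{i,k}(l)c_k\le c\le\sum\nolimits_kW_{i,k}(u)c_k .
\]
Hence $V(\bxi|\mathbf y)\le\sum_i\sum_{(l,u)}[\phi_i(l)-\phi_i(u)]c$. The same identity for the single measurement $y_i$ shows that the inner sum equals $V(\bxi|y_i)$.

\emph{Step 2.} Let $\sigma>0$, with finite-valued $Q_i$ and arbitrary $\mathbf b_i$. The vectors $(\mathbf b_i,\sigma\mathbf e_i)$ are linearly independent, so Step~1 applies to $(\bxi,\mathbf w)$:
\[
 V(\bxi|\mathbf y)+\sum_iV(w_i|\mathbf y)\le\sum_i\big[V(\bxi|y_i)+V(w_i|y_i)\big].
\]
Since $V(w_i|\mathbf y)\ge V(w_i|y_i)$, \eqref{eq:sub} follows.

\emph{Step 3.} For $\sigma=0$ and finite-valued $Q_i$, discard the zero vectors $\mathbf b_i$ and let $\sigma\to0$ in Step~2. The indicator of each output value converges almost surely, so both sides of \eqref{eq:sub} converge. Finally, for general $Q_i$, quantize each $y_i$ with nested finite interval partitions that generate the Borel sets. This does not increase the right side, and the left side converges by the martingale convergence theorem.
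\end{IEEEproof}

\subsection{Proof of Proposition~\ref{p:lb}}
Write $\bxi=\sqrt{1-v}\,\bxi_0+\sqrt v\,\bxi_1$ with independent standard complex Gaussian vectors. Let $D_v$ be the per-entry MMSE of $\mathbf x$ given $(\tilde{\mathbf y},\mathbf s,\bxi_0)$. Adding a Gaussian observation in this way is the incremental channel idea of \cite{GSV}.

Given $(\mathbf s,\bxi_0)$, the data consist of $2M$ real monotone measurements of the real and imaginary parts of $\bxi_1$ on the support. The known offsets can be absorbed into the converters. After rescaling by $\sqrt2$ and averaging over $\bxi_0$, each of the two measurements from row $m$ explains $g(v;r_m(\mathbf s),Q_m)$ on its own. Proposition~\ref{p:sub} therefore gives $V(\mathbf s\odot\bxi_1\,|\,\tilde{\mathbf y},\mathbf s,\bxi_0)\le Mg(v)$. Since $\E\|\mathbf s\odot\bxi_1\|^2=\rho N$,
\begin{equation}\label{eq:Dv}
 D_v\ge v\big(1-\alpha g(v)/\rho\big).
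\end{equation}

For $v<1$, we have $\bxi_0=\sqrt{1-v}\,\bxi+\sqrt v\,\bxi'$, where $\bxi'$ is standard and independent of $(\bxi,\mathbf s,\mathbf w)$. Thus $\mathbf s\odot\bxi_0/\sqrt{\rho(1-v)}$ estimates $\mathbf x$ with MSE $v/(1-v)$, and its error is uncorrelated with that of $\E\{\mathbf x|\tilde{\mathbf y}\}$. The best convex combination of the two estimates gives
\begin{equation}\label{eq:comb}
 \frac1{D_v}\ge\frac1D+\frac{1-v}{v}=\frac1d+\frac1v .
\end{equation}
This also holds for $v=1$. Combining \eqref{eq:Dv} and \eqref{eq:comb} yields \eqref{eq:lb}. \hfill$\blacksquare$

\subsection{Relation of the Bound and Cell Counting}
Let $Q$ be a quantizer with thresholds $t_k$, and let $r>0$ and $v<1$. The sign of $\zeta_1-t$ explains
\[
 h(t)=\frac{\phi(t)^2}{\Phi(t)(1-\Phi(t))},\qquad J:=\int h(t)\,dt\approx1.806 .
\]
In the real form of \eqref{eq:g}, reveal $w$ and apply Proposition~\ref{p:sub} to these signs, one for each threshold. Infinitely many thresholds are handled as in Step~3. If $p$ is the density of $r\sqrt{1-v}\,\zeta_0+\sigma w$, we obtain
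\begin{equation}\label{eq:thr}
 g(v;r,Q)\le r\sqrt v\int h(t)\sum\nolimits_kp\big(\sqrt2\,t_k-r\sqrt v\,t\big)\,dt .
\end{equation}
With at most $K$ levels, this is at most $(K-1)J\sqrt{v/(2\pi(1-v))}$. At $v=D/(1+D)$, the right side of \eqref{eq:lb} is $(1-D)/2$. Hence every design with $K$-level quantizers satisfies
\begin{equation}\label{eq:K}
 D\ge\Big[2+\frac{2J^2}{\pi}\Big(\frac{(K-1)\alpha}{\rho}\Big)^2\Big]^{-1}.
\end{equation}
For large $\alpha$, this is about $0.481\,(\rho/((K-1)\alpha))^2$. Counting cells as in \cite{GVT,JLBB} and applying the Gaussian distortion-rate function gives the constant $e^{-2}\approx0.135$.

\section{State Evolution}
We now compare the design with the SE of \cite[Prop.~1]{HWJ} at a possibly different ratio $\beta$. Let $\mmse(\eta)$ be the MMSE of one entry of $\mathbf x$ in complex Gaussian noise of variance $1/\eta$. We move the gain into the channel, so that the eigenvalues $\lambda$ of $\mathbf A\mathbf A^H$ have mean one. Necessarily $\Pr\{\lambda>0\}\le1/\beta_+$. Define
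\[
 q=q(v_x,v_z)=\E\Big\{\frac{\lambda v_x}{\lambda v_x+v_z}\Big\},
\]
and write $v$ for the normalized variance $(P_z-\eta_z)/P_z$ of \cite{HWJ}. The SE starts from $v=v_x=1$ and repeats\footnote{Step~1 is normalized as the algorithm of \cite{HWJ} requires, so that an unquantized channel of unit gain returns $v_z=\sigma^2$. This puts a factor $1/2$ in front of the Fisher information sum printed there.}
\begin{align*}
 1)\ & v_z:=\frac{v(1-g(v))}{g(v)}, &
 2)\ & \eta:=\frac{\beta q}{v_x(1-\beta q)},\\
 3)\ & v_x:=\frac{\mmse(\eta)}{1-\eta\,\mmse(\eta)}, &
 4)\ & v:=\frac{v_zq}{1-q},
\end{align*}
with $q$ evaluated at the current $(v_x,v_z)$. The predicted MSE is $\mmse(\eta)$. The \emph{flat} spectrum has $\lambda=\beta_+$ with probability $1/\beta_+$ and $\lambda=0$ otherwise. It describes partial DFT matrices for $\beta\le1$ and tight frames for $\beta>1$. By Jensen's inequality,
\begin{equation}\label{eq:q}
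 q(v_x,v_z)\le\frac{v_x}{\beta_+v_x+v_z},
\end{equation}
with equality for the flat spectrum.

\subsection{Limit of the Recursion}
\begin{Lemma}\label{l:thr}
Let $x$ be an entry of \eqref{eq:prior}, and let $\tilde x=x+\epsilon e_\epsilon$. Suppose that, as $\epsilon\to0$, $|e_\epsilon|^2$ is uniformly integrable and $\E\{|e_\epsilon|^2\,|\,x\ne0\}\to1$. Then the estimate $\tilde x\,1\{|\tilde x|>\epsilon^{2/3}\}$ has MSE at most $(\rho+o(1))\epsilon^2$.
\end{Lemma}
\begin{IEEEproof}
Nonzero entries that are kept contribute at most $(\rho+o(1))\epsilon^2$. Discarded entries with $0<|x|\le2\epsilon^{2/3}$ have probability $O(\epsilon^{4/3})$ and contribute $O(\epsilon^{8/3})$. Any other error requires $|e_\epsilon|>\epsilon^{-1/3}$ and is at most $2\epsilon|e_\epsilon|$. Such errors contribute $o(\epsilon^2)$.
\end{IEEEproof}

Revealing the support gives $\mmse(\eta)\ge\rho/(\rho+\eta)$, and the linear estimate gives $\mmse(\eta)\le1/(1+\eta)$. With Lemma~\ref{l:thr}, we recover the MMSE dimension \cite{WV}:
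\begin{equation}\label{eq:dim}
 \lim_{\eta\to\infty}\eta\,\mmse(\eta)=\rho .
\end{equation}

\begin{Lemma}\label{l:mono}
For every channel, $g$ is continuous and nondecreasing. For every spectrum, the SE converges to a fixed point with positive variances. The flat spectrum gives the smallest limiting MSE.
\end{Lemma}
\begin{IEEEproof}
Use the real form of \eqref{eq:g}, and put $\gamma=1/v$. Then $m(\gamma)=v(1-g(v))$ is the MMSE of $\zeta$ given the front end, $y$, and a Gaussian observation of signal-to-noise ratio $\gamma-1$. It is continuous, and $m'=-\E\{U^2\}$, where $U$ is the posterior variance \cite{GWSV}. The level sets of $Q$ are intervals or points, so the likelihood of $y$ is log-concave in $\zeta$. A log-concave reweighting does not increase the variance of a Gaussian \cite{BL}, so $U\le1/\gamma$. Hence $(\gamma m)'=\E\{U(1-\gamma U)\}\ge0$, and $g=1-\gamma m$ is nondecreasing in $v$.

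Next, we show that all four steps preserve the order of the variances $v,v_z,1/\eta,v_x$. Step~1 reads $1/v_z=1/m-\gamma$, whose derivative $\E\{U^2\}/m^2-1$ is nonnegative. For Step~3, combining estimates as in \eqref{eq:comb} gives $1/\mmse(\eta+\delta)\ge1/\mmse(\eta)+\delta$. With $\gamma_x=1/v_x$ and $\gamma_z=1/v_z$, Steps~2 and 4 read
\[
 \eta=\frac1{\E\{\frac1{\gamma_x+\lambda'\gamma_z}\}}-\gamma_x,\qquad
 \frac1v=\frac1{\E\{\frac{\lambda}{\gamma_x+\lambda\gamma_z}\}}-\gamma_z,
\]
where $\lambda'$ is an eigenvalue of $\mathbf A^H\mathbf A$. Both are nondecreasing in $\gamma_x$ and $\gamma_z$, by differentiation and the Cauchy--Schwarz inequality. By \eqref{eq:q}, each sweep returns $v\le v_x\le1$ and $\eta\le\beta/v_z$. By \eqref{eq:glin}, $v_z\ge\sigma^2/r_{\max}^2$, where $r_{\max}$ is the largest gain. The iterates therefore decrease from $(1,1)$, stay bounded away from zero, and converge to a fixed point.

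Let $(v,v_z,\eta,v_x)$ be the limit for the flat spectrum. Steps~1 and 4 show that its value of $q$ is $q_0=g(v)$. Now take another spectrum. If $\Pr\{\lambda>0\}\le q_0$, then $q\le q_0$ always, and by induction the iterates of Steps~2 and 3 stay below $\eta$ and above $v_x$, respectively. Otherwise, \eqref{eq:q} provides $v_z'\in(0,v_z]$ with $q(v_x,v_z')=q_0$. Put $v'=v_z'q_0/(1-q_0)\le v$, so that $g(v')\le q_0$. A sweep from $(v',v_x)$ returns, in turn, at least $v_z'$, at most $\eta$, at least $v_x$, and at least $v'$. The iterates from $(1,1)$ thus stay above $(v',v_x)$. In both cases, the limiting MSE is at least $\mmse(\eta)$.
\end{IEEEproof}

For unstructured signals and $\beta>1$, Ma, Xu, and Maleki \cite[Lemma~6]{MXM} already derived the last claim from a monotonicity condition of this kind. We write $\DSE(\beta)$ for the limiting MSE with the flat spectrum. At the limit, Steps~1 and 4 give $q=g(v)$, and Steps~2 and 3 give $\beta q=\eta\,\mmse(\eta)$. Equality in \eqref{eq:q} then shows that $D'=\DSE(\beta)$ satisfies
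\begin{equation}\label{eq:F}
 D'=\mmse(\eta),\quad \eta D'=\beta g(v),\quad v=\frac{D'}{1-\eta D'/\beta_+}.
\end{equation}

\subsection{Relation of the SE and the Best Design}
Set $\beta^*(\alpha)=\alpha$ for $\alpha\le1$, and use \eqref{eq:star} for $\alpha>1$. Define
\[
 \kappa=\rho^{-1}\sup\nolimits_{\eta>0}\eta\,\mmse(\eta)\in[1,1/\rho].
\]
The product $\kappa\rho$ is the familiar ratio that message passing needs even without noise or quantization.

\begin{Proposition}\label{p:main}
Let a design have ratio $\alpha$ and MMSE $D$, and compute $\DSE$ with its matched channel.
\begin{enumerate}
\item If $\rho=1$ and $\beta\ge\beta^*(\alpha)$, then $\DSE(\beta)\le D$.
\item If $\beta>2\kappa\alpha$, then $\DSE(\beta)<D/(1-D)$.
\item If $\beta\ge2\alpha$ and $\beta>\kappa\alpha$, then there is $D_0>0$, depending only on $(\alpha,\beta,\rho)$, such that $\DSE(\beta)\le D$ whenever $D\le D_0$.
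\end{enumerate}
In 1) and 2), the matched channel may be replaced by a suitable single one of its front ends.
\end{Proposition}
\begin{IEEEproof}
1) Put $b=2-1/\beta_+\ge1$. The hypothesis gives $\beta/\alpha\ge b$. Indeed, for $\alpha>1$, $\beta^*$ is the larger root of $\beta^2-2\alpha\beta+\alpha$, and for $\alpha\le1$ we have $\beta/\alpha\ge\beta_+\ge b$. Since $\mmse(\eta)=1/(1+\eta)$, \eqref{eq:F} becomes
\[
 \beta g(v)=\frac{\eta}{1+\eta},\qquad \frac1v=1+(b-1)\eta .
\]
Suppose that $D'>D$, that is, $\eta<1/d$. Then $v\ge v_0:=d/(d+b-1)$. By Lemma~\ref{l:mono} and \eqref{eq:lb},
\[
 \beta g(v)\ge\beta g(v_0)\ge\frac{b\,v_0}{v_0+d}=\frac b{b+d}\ge\frac1{1+d}>\frac\eta{1+\eta},
\]
which is a contradiction.

2) Suppose that $D'\ge d$. Then $1\ge v\ge d$ by \eqref{eq:F}, and \eqref{eq:lb} gives $g(v)\ge g(d)\ge\rho/(2\alpha)$. Hence $\kappa\rho\ge\eta D'\ge\beta\rho/(2\alpha)$, contrary to the hypothesis.

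Each of these arguments uses \eqref{eq:lb} at one point only, namely $v_0$ or $d$. Some front end is at least as good as the average at that point, which proves the last sentence of the proposition.

3) If the claim fails, there are designs with $D\to0$ and $D'>D$. By \eqref{eq:lb} and \eqref{eq:F},
\[
 \frac\beta\alpha\le\frac\eta\rho\Big[D'+d\Big(1-\frac{\eta D'}{\beta_+}\Big)\Big].
\]
If $\eta$ is bounded along a subsequence, then $d\to0$ gives $\beta/\alpha\le\kappa$. Otherwise $\eta\to\infty$, and \eqref{eq:dim} with $d/D'\le1/(1-D)$ gives $\beta/\alpha\le2-\rho/\beta_+<2$. Both contradict the hypothesis.
\end{IEEEproof}

For $\rho=1$ and $\alpha\le1$, \eqref{eq:F} gives $\DSE(\alpha)=1-\alpha g(1)$. This is the exact MMSE when the rows are orthogonal, so any gain requires oversampling.

Part 3) allows $\beta=2\alpha$ for all $\rho\ge1/3$, including the value $\rho=0.4$ used in \cite{HWJ}. To see this, scale the noise to unit variance and use the standard soft-threshold bound. The estimate is $x+w-\Pi(x+w)$, where $\Pi$ projects onto the disc of radius $1/2$. For $x=0$, its MSE is $\E\{(\max\{|w|-\frac12,0\})^2\}<0.354$. For other $x$, it is at most $5/4$, because $\Pi$ is monotone and hence $\E\,\mathrm{Re}\{\bar w\,\Pi(x+w)\}\ge0$. Thus $\kappa\le1.25+0.354(1/\rho-1)$, which is below $2$ for $\rho\ge1/3$.

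\section{Examples}
In this section, we show that the factor in Proposition~\ref{p:main} is needed. Fix $N$ and an integer $\alpha\ge2$, and let $\mathbf A$ consist of $\alpha$ stacked copies of the unitary DFT matrix $\mathbf F$. This matrix has the flat spectrum. Its advantage comes from giving the copies of each row complementary converters, as in standard stacked and interleaved converter banks.

\subsection{Saturating Converters}
Let $-\infty=t_0<t_1<\dots<t_\alpha=\infty$ divide the law $\mathcal N(0,1/2)$ into $\alpha$ equally likely intervals. Give the $i$th copy of $\mathbf F$ the converter $Q_i$ that clips its input to $[t_{i-1},t_i]$. Let $\beta_1$ be the larger root of
\begin{equation}\label{eq:quad}
 \beta^2-(1+\rho)\alpha\beta+\rho\alpha .
\end{equation}

\begin{Proposition}\label{p:clip}
As $\sigma\to0$, this design has $D\le(1+o(1))\rho\sigma^2$. For every $\beta\in[\alpha,\beta_1)$,
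\[
 \liminf_{\sigma\to0}\ \DSE(\beta)/(\rho\sigma^2)>1 .
\]
This holds for the matched channel and for every mixture of the front ends $(1,Q_i)$. Both claims remain true if each clipper is followed by a sufficiently fine finite uniform quantizer, depending on $\sigma$.
\end{Proposition}
\begin{IEEEproof}
We have $\sum_iQ_i(t)=t+\sum_{i=1}^{\alpha-1}t_i$. Add the outputs of the $\alpha$ copies and subtract this constant from the real and imaginary parts to obtain $\tilde{\mathbf z}$. Given $\mathbf x\neq\mathbf0$, almost surely no real or imaginary part of $\mathbf F\mathbf x$ is a break point. As $\sigma\to0$, each real component of $(\tilde{\mathbf z}-\mathbf F\mathbf x)/\sigma$ then tends to the noise of the one converter that is not saturated. The limit vector is standard Gaussian given $\mathbf x$. For all $\mathbf x$, each component is dominated by the sum of the moduli of its $\alpha$ noise terms. Lemma~\ref{l:thr}, applied to the entries of $\mathbf F^H\tilde{\mathbf z}$, gives the bound on $D$.

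Now fix $\tau>0$ and $r>0$, and take $v=\tau\sigma^2$ in the real form of \eqref{eq:g}. If $r\zeta_0/\sqrt2\notin[t_{i-1},t_i]$, then given $\zeta_0$ the output is constant with probability tending to one, and the explained variance tends to zero. For every $\zeta_0$, it is at most $r^2\tau/(1+r^2\tau)$, as in \eqref{eq:glin}. By the reverse Fatou lemma,
\[
 \limsup_{\sigma\to0}g(\tau\sigma^2;r,Q_i)\le\frac{r^2\tau}{1+r^2\tau}\Pr\Big\{\frac{r\zeta_0}{\sqrt2}\in[t_{i-1},t_i]\Big\}.
\]
These probabilities sum to one over $i$, and each equals $1/\alpha$ when $r=1$. In the matched channel, the gain is independent of $i$ and $\E\{r^2\}=1$, so Jensen's inequality applies. For all the stated channels, therefore,
\begin{equation}\label{eq:gclip}
 \limsup_{\sigma\to0}g(\tau\sigma^2)\le\frac{\tau}{\alpha(1+\tau)} .
\end{equation}
Suppose that $D'=\DSE(\beta)\le(1+o(1))\rho\sigma^2$ along a sequence. Then $\eta\to\infty$ and $\eta D'\to\rho$. By \eqref{eq:F}, $v\le(\tau_0+o(1))\sigma^2$, where $\tau_0=\rho/(1-\rho/\beta)$. Monotonicity of $g$ and \eqref{eq:gclip} give $\rho\le\beta\tau/(\alpha(1+\tau))$ for every $\tau>\tau_0$. Letting $\tau\downarrow\tau_0$ yields $\beta\ge\alpha(1+\rho-\rho/\beta)$, so \eqref{eq:quad} is nonnegative. But \eqref{eq:quad} equals $\rho\alpha(1-\alpha)<0$ at $\beta=\alpha$, and so it is negative on $[\alpha,\beta_1)$. This is a contradiction.

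Finally, choose the quantizers to reproduce the clipper outputs with root mean square error $o(\sigma)$. The bound on $D$ is unaffected, and $g$ can only decrease.
\end{IEEEproof}

For $\rho=1$, we have $\beta_1=\beta^*(\alpha)$. Part~1) of Proposition~\ref{p:main} is therefore sharp at every integer $\alpha\ge2$. By Lemma~\ref{l:mono}, no other spectrum closes the gap. For $\alpha=2$, a single type of converter suffices: the design is equivalent to stacking $\mathbf F$ and $-\mathbf F$ and using the rectifier $\max\{t,0\}$ throughout. The SE then needs the ratio $2+\sqrt2$ as $\sigma\to0$. For general $\rho$, $\beta_1/\alpha\to1+\rho$ as $\alpha\to\infty$, so the constant $2$ in part~3) cannot be replaced by one below $1+\rho$.

\subsection{Uniform Quantizers without Saturation}
Nearly the same gain occurs without saturation. Let $\rho=1$ and $\sigma=\Delta^2$, and give the $i$th copy of $\mathbf F$ the quantizer $Q_i(t)=\lfloor\sqrt2\,t/\Delta+(i-1)/\alpha\rfloor$.

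\begin{Proposition}\label{p:unif}
As $\Delta\to0$, this design has $D\le(1+o(1))\Delta^2/(12\alpha^2)$. For $\beta>1$ and every mixture of the front ends $(1,Q_i)$,
\[
 \liminf_{\Delta\to0}\frac{\DSE(\beta)}{\Delta^2}\ge\frac{\beta-1}{J^2\beta^3}.
\]
\end{Proposition}
\begin{IEEEproof}
Without noise, the outputs sum to $\lfloor\sqrt2\,\alpha t/\Delta\rfloor$, and midpoint reconstruction has MSE $(1+o(1))\Delta^2/(12\alpha^2)$. Noise changes each output by $O(\sigma/\Delta)=o(1)$ in mean square, so it changes the MSE by $o(\Delta^2)$.

The density $p$ in \eqref{eq:thr} is unimodal, so its sum over a grid of step $\Delta$ is at most $1/\Delta+\max p$. Hence $g(v)\le J\sqrt v\,(1+\Delta)/\Delta$ for $v\le1/2$. By \eqref{eq:F}, $1-D'=\beta g(v)$ and $D'\ge(1-1/\beta)v$. Along any sequence with $D'=O(\Delta^2)$, we thus have $v\to0$ and $\sqrt v\ge(1-o(1))\Delta/(J\beta)$. The claim follows.
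\end{IEEEproof}

Consequently, fix any $C<\sqrt{12}/J\approx1.918$. For all large $\alpha$ and then all small $\Delta$, this design beats the SE at ratio $C\alpha$.

\section{Conclusion}
In this paper, we bounded the gain of non-adaptive matrix and decoder design over the SE of GEC-SR, under Gaussian noise and monotone converters. For Gaussian signals and $\alpha\ge1$, the SE with the same gains and converters matches every design of ratio $\alpha$ at ratio $\alpha+\sqrt{\alpha(\alpha-1)}$, and this is sharp at every integer $\alpha\ge2$. For Bernoulli-Gaussian signals with $1/3\le\rho<1$, the matched channel, and small error, we proved only that the best constant factor lies between $1+\rho$ and $2$. Our examples use offset or one-sided converters. It remains open whether any gain is possible for Gaussian signals when all rows have equal norm and use one symmetric quantizer.

\end{document}
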